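# A short proof that sparse coding is well-posed

Claude

*Autonomous unpublished manuscript*

***Abstract*—Garfinkle and Hillar proved that a dictionary satisfying the spark condition, together with its sparse codes, is determined by sufficiently diverse noisy samples up to relabeling, scaling, and an error linear in the noise. Nothing is assumed about the competing dictionary except its size. We give a short proof of their theorem. It rests on a lemma about one vector, proved by looking at the largest of its coefficients, and on a double count. The sample size, noise thresholds, and error bounds are all retained. The argument gives a new explicit stability constant, which can be exponentially smaller than the original one, and a second short proof of the lemma recovers the original constant as well.**

***Index Terms*—Dictionary learning, sparse coding, identifiability, stability, spark condition, double counting**

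## I. Introduction

Sparse coding seeks to write samples $\mathbf y_1,\dots,\mathbf y_N\in\mathbb R^n$ as $\mathbf y_i=A\mathbf a_i$, where $A\in\mathbb R^{n\times m}$ is a *dictionary* and each *code* $\mathbf a_i$ is *$k$-sparse*, that is, has at most $k$ nonzero entries. Permuting or rescaling the columns $A_1,\dots,A_m$ does not change what they can represent, so the most one can hope for is the following.

**Definition 1.** *The representation $\mathbf y_i=A\mathbf a_i$ is **stable** if the following holds for every $\delta>0$ and all small enough $\varepsilon\ge 0$. Whenever $B\in\mathbb R^{n\times m}$ and $k$-sparse $\mathbf b_i$ satisfy $|\mathbf y_i-B\mathbf b_i|_2\le\varepsilon$ for all $i$, a single permutation and invertible scaling brings $B$ within $\delta$ of $A$ and each $\mathbf b_i$ within $\delta$ of $\mathbf a_i$.*

**Question 1.** *Which samples have a stable representation, and how does $\delta$ depend on $\varepsilon$?*

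Uniqueness without noise was studied by Georgiev, Theis, and Cichocki [3], by Aharon, Elad, and Bruckstein [4], and by Hillar and Sommer [5]. Garfinkle and Hillar treated noise in [1] and allowed more general families of supports in [2]. More recent guarantees [6], [7], [8] impose a spark or restricted isometry condition on both dictionaries. The theorem of [1] imposes none on $B$, whose columns may be nearly dependent, and this is the source of its difficulty.

To state the theorem, let $L_s(M)$ be the minimum of $|M\mathbf x|_2$ over $s$-sparse unit vectors $\mathbf x$. The *spark condition* on $A$ is

$$L_{2k}(A)>0, \tag{1}$$

which says that $A$ is injective on $k$-sparse vectors. Place the elements of $[m]=\{1,\dots,m\}$ around a circle in any order, and call a set of $k$ consecutive elements an *interval*. Vectors supported in an interval are in *general linear position* if any $k$ of them are independent.

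**Theorem 1** (Garfinkle and Hillar [1, Theorem 1])**.** *Let $1\le k<m$, and let $A\in\mathbb R^{n\times m}$ satisfy (1). Suppose that the $k$-sparse vectors $\mathbf a_1,\dots,\mathbf a_N\in\mathbb R^m$ include, for each interval, at least $(k-1)\binom mk+1$ vectors supported in it and in general linear position. Then the constant $C>0$ in (7) below has the following property.*

*Let $B\in\mathbb R^{n\times m}$ and $k$-sparse $\mathbf b_1,\dots,\mathbf b_N\in\mathbb R^m$ satisfy $|A\mathbf a_i-B\mathbf b_i|_2\le\varepsilon$ for all $i$, where $\varepsilon<\frac{L_2(A)}{\sqrt2}C^{-1}$. Then there are a permutation matrix $P$ and an invertible diagonal matrix $D$ with*

$$|A_j-(BPD)_j|_2\le C\varepsilon\qquad(j\in[m]). \tag{2}$$

*When $\varepsilon<\varepsilon_0:=\frac{L_{2k}(A)}{\sqrt{2k}}C^{-1}$, the matrix $B$ satisfies (1) too, and*

$$|\mathbf a_i-D^{-1}P^{-1}\mathbf b_i|_1\le\frac{\varepsilon}{\varepsilon_0-\varepsilon}\left(C^{-1}+|\mathbf a_i|_1\right)\qquad(i\in[N]). \tag{3}$$

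*In particular, the representation $\mathbf y_i=A\mathbf a_i$ is stable, and it is unique up to permutation and scaling.*

**Corollary 1** ([1, Corollary 1])**.** *There is a list of $N=m(k-1)\binom mk+m$ codes that gives a stable representation with every $A$ satisfying (1).*

The proofs in [1] and [2] recover each column of $A$ as an intersection of subspaces, and so must control how intersections behave under perturbation. They use a metric on subspaces, Friedrichs angles, a convergence theorem for alternating projections [9, Theorem 9.33], a combinatorial lemma, and a separate treatment of $k=1$.

We start instead from a column of $B$ and expand it approximately in columns of $A$. The index of its largest coefficient must belong to every interval in whose reconstruction that column takes part. Hence no column can serve more than $k$ intervals. But each of the $m$ intervals needs $k$ columns, so every column serves exactly $k$, and this identifies it.

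Several ingredients are inherited. The opening pigeonhole argument is from [5], in the noisy form given in [1]. The incidences we count are those of [1, Lemma 7], the orthogonal vector in Step 3 is the device of [1, Lemma 2], and the passage from (2) to (3) is [1, Remark 4]. Comparing two sparse codes by means of $L_{2k}$ is standard in compressed sensing. Our contribution is the largest-coefficient argument of Lemma 1 and the reduction of the theorem to that lemma.

Section II defines $C$ and proves the lemma, and Section III proves Theorem 1. Section IV applies the same argument to other supports and to dictionaries of unknown size, and Section V compares the proofs. Appendix A recovers the particular constant of [1]. No outside result is needed.

## II. Preliminaries

Fix $A$ and the codes as in Theorem 1. Let $T$ be the set of the $m$ intervals, and let $T_j$ be the set of those containing $j$. Then

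$$|T_j|=k,\qquad \bigcap_{S\in T_j}S=\{j\}. \tag{4}$$

For the second identity, delete any $i\ne j$ from the circle. What remains is a path of $m-1\ge k$ points, which contains an interval through $j$.

Put $\rho=\max_j|A_j|_2$. The definitions give

$$L_{2k}(A)\le L_2(A)\le|A_j|_2\le\rho\qquad(j\in[m]). \tag{5}$$

For $S\subseteq[m]$, write $V_S=\operatorname{Span}\{A_j:j\in S\}$. Let $d(\mathbf u,V)$ be the Euclidean distance from $\mathbf u$ to a subspace $V$. For nonzero vectors, $s(\mathbf u,\mathbf v)=d(\mathbf u,\mathbb R\mathbf v)/|\mathbf u|_2$ is the sine of the angle between them, so it is symmetric in $\mathbf u$ and $\mathbf v$.

**Definition 2.** *Given $\eta\ge0$, a nonzero $\mathbf u\in\mathbb R^n$ is **near** the interval $S$ if $d(\mathbf u,V_S)\le\eta|\mathbf u|_2$.*

We now specify the constant. For $S\in T$, let $X_S$ be the matrix whose columns are the given codes in general linear position on $S$, and set

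$$\lambda=\min_{S\in T}L_k(AX_S).$$

General linear position and (1) give $\lambda>0$. Choose any $\kappa$ satisfying at least one of

$$\text{(a)}\quad\kappa\ge\frac{2k\rho}{L_{2k}(A)},\qquad\qquad\text{(b)}\quad\kappa\ge\frac{k}{\sqrt{\phi_k(A)}}, \tag{6}$$

and put

$$C=\frac{\kappa\rho\sqrt k}{\lambda}. \tag{7}$$

Here $\phi_k(A)\in(0,1]$ is the quantity of [1, Definition 5], recalled in Appendix A.

**Remark 1.** Choice (a) alone proves the statement of [1, Theorem 1]. Choice (b) is included because it permits $\kappa=k/\phi_k(A)$, for which (7) is exactly the constant in [1, (10)].

**Lemma 1** (Main Lemma)**.** *Suppose that $\kappa\rho\eta<L_2(A)/\sqrt2$. If $\mathbf u\neq\mathbf 0$ is near at least $k$ intervals, then for some $j$ the intervals it is near are exactly those of $T_j$, and $s(\mathbf u,A_j)\le\kappa\eta$.*

In particular, no vector is near more than $k$ intervals. Since $\kappa\ge1$, the hypothesis and (5) imply

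$$\eta\le\kappa\eta<1/\sqrt2. \tag{8}$$

We prove the lemma here for choice (a). Appendix A gives an independent proof for choice (b).

*Proof.* Scale so that $|\mathbf u|_2=1$, and put $t=2\eta/L_{2k}(A)$, so that $k\rho t\le\kappa\eta$. For each interval $S$ that $\mathbf u$ is near, write the orthogonal projection of $\mathbf u$ onto $V_S$ as $A\mathbf x^S$, with $\mathbf x^S$ supported in $S$. Any two of these projections are within $2\eta$ of each other, so any two of the $\mathbf x^S$ are within $t$ of each other. Let $\mathbf x$ be one of the $\mathbf x^S$. Then

$$|x_i|\le t\quad\text{whenever $\mathbf u$ is near an interval that omits $i$.} \tag{9}$$

Let $x_j$ be an entry of $\mathbf x$ of largest absolute value. By Pythagoras and (8),

$$k\rho|x_j|\ge|A\mathbf x|_2\ge\sqrt{1-\eta^2}>1/\sqrt2>\kappa\eta\ge k\rho t.$$

Thus $|x_j|>t$, and by (9) every interval that $\mathbf u$ is near contains $j$. There are at least $k$ such intervals, so they make up all of $T_j$. By (4), the bound (9) now applies to every $i\ne j$. Since $\eta\le\rho t$ by (5),

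$$s(\mathbf u,A_j)\le|\mathbf u-x_jA_j|_2\le\eta+(k-1)\rho t\le k\rho t\le\kappa\eta.\qquad\square$$

## III. Deterministic Identifiability

*Proof of Theorem 1.* Set $\eta=\varepsilon\sqrt k/\lambda$. Then $\kappa\rho\eta=C\varepsilon<L_2(A)/\sqrt2$, so Lemma 1 and (8) apply.

*Step 1: each interval receives $k$ columns of $B$.* Fix $S\in T$. Every $\mathbf b_i$ is supported in one of the $\binom mk$ subsets of $[m]$ of size $k$. By the pigeonhole principle, there are $k$ columns $\mathbf a_i$ of $X_S$ whose partners $\mathbf b_i$ are all supported in one such subset, which we call $\pi(S)$. Let $Y$ and $Z$ be the $n\times k$ matrices formed by the corresponding $A\mathbf a_i$ and $B\mathbf b_i$. For $\mathbf c\in\mathbb R^k$ we have $|Y\mathbf c|_2\ge\lambda|\mathbf c|_2$, and so

$$|Y\mathbf c-Z\mathbf c|_2\le\varepsilon|\mathbf c|_1\le\varepsilon\sqrt k\,|\mathbf c|_2\le\eta|Y\mathbf c|_2. \tag{10}$$

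As $\eta<1$, the matrix $Z$ has rank $k$. Its range lies in $W_S:=\operatorname{Span}\{B_q:q\in\pi(S)\}$. Hence the range equals $W_S$, and these $k$ columns of $B$ are independent. For $\mathbf c\ne\mathbf 0$, inequality (10) gives $s(Z\mathbf c,Y\mathbf c)=s(Y\mathbf c,Z\mathbf c)\le\eta$. Since $Y\mathbf c\in V_S$,

$$\text{every nonzero vector of $W_S$ is near $S$.} \tag{11}$$

*Step 2: each column of $B$ receives a label.* By (11) and Lemma 1, each $q\in[m]$ belongs to $\pi(S)$ for at most $k$ intervals $S$. There are $mk$ pairs $(q,S)$ with $q\in\pi(S)$, so each $q$ belongs to $\pi(S)$ for exactly $k$ intervals. Lemma 1 therefore supplies an index $f(q)$ with

$$\{S\in T:q\in\pi(S)\}=T_{f(q)},\qquad s(B_q,A_{f(q)})\le\kappa\eta. \tag{12}$$

*Step 3: the labels are distinct.* Suppose that $f(q)=f(q')=j$ with $q\ne q'$. Then $B_q$ and $B_{q'}$ span a plane that lies in $W_S$ for every $S\in T_j$. Take a nonzero $\mathbf u$ in this plane orthogonal to $A_j$. By (11) it is near every interval of $T_j$, so Lemma 1 and (4) give $1=s(\mathbf u,A_j)\le\kappa\eta$. This contradicts (8).

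Thus $f$ is a permutation. Let $\sigma=f^{-1}$, and let $d_jB_{\sigma(j)}$ be the orthogonal projection of $A_j$ onto $\mathbb RB_{\sigma(j)}$. By (12),

$$|A_j-d_jB_{\sigma(j)}|_2\le\kappa\eta|A_j|_2\le C\varepsilon.$$

Here $d_j\ne0$, because $C\varepsilon<|A_j|_2$ by (5). This proves (2), with $P\mathbf e_j=\mathbf e_{\sigma(j)}$ and $D=\operatorname{diag}(d_1,\dots,d_m)$.

*Step 4: the codes.* Let $\varepsilon<\varepsilon_0$. For $2k$-sparse $\mathbf x$, inequality (2) and $|\mathbf x|_1\le\sqrt{2k}\,|\mathbf x|_2$ give

$$|BPD\mathbf x|_2\ge|A\mathbf x|_2-C\varepsilon|\mathbf x|_1\ge C(\varepsilon_0-\varepsilon)|\mathbf x|_1.$$

So $BPD$, and with it $B$, satisfies (1). For the $2k$-sparse vector $\mathbf x=\mathbf a_i-D^{-1}P^{-1}\mathbf b_i$ we also have

$$|BPD\mathbf x|_2\le|(BPD-A)\mathbf a_i|_2+|A\mathbf a_i-B\mathbf b_i|_2\le C\varepsilon|\mathbf a_i|_1+\varepsilon.$$

Together these give (3). The bounds (2) and (3) tend to zero with $\varepsilon$, which is stability, and the case $\varepsilon=0$ is uniqueness. $\square$

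*Proof of Corollary 1.* On each interval, place the vectors $(1,\gamma,\dots,\gamma^{k-1})$ for $(k-1)\binom mk+1$ distinct values of $\gamma$. Any $k$ of them have a nonzero Vandermonde determinant, so Theorem 1 applies. $\square$

**Remark 2.** By (12), the lines spanned by matching columns make an angle whose sine is at most $C\varepsilon/\rho$. This gives stability in the projective sense of [1, Definition 2] as well.

## IV. Other Supports and Unknown Dictionary Size

The circle entered the argument only through (4). The same proof therefore yields the dictionary recovery statement of [2, Theorem 1], with the constant below in place of the one given there.

Let $\mathcal H$ be a family of $k$-subsets of $[m]$ such that each $j$ lies in exactly $r\ge1$ members, whose intersection is $\{j\}$. Let $L$ be the minimum of $|A\mathbf x|_2$ over unit vectors supported in a union of two members. In place of (1), assume only that $L>0$.

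**Theorem 2.** *Let $m'\ge k$, and suppose that each $S\in\mathcal H$ supports more than $(k-1)\binom{m'}k$ codes in general linear position. Define $\lambda$ using $\mathcal H$, and put $C=2k^{3/2}\rho^2/(L\lambda)$. Suppose that $B\in\mathbb R^{n\times m'}$ and $k$-sparse $\mathbf b_i\in\mathbb R^{m'}$ satisfy $|A\mathbf a_i-B\mathbf b_i|_2\le\varepsilon<\frac{L_2(A)}{\sqrt2}C^{-1}$ for all $i$. Then $m'\ge m$, and at least $m-(r-1)(m'-m)$ columns of $A$ are within $C\varepsilon$ of nonzero multiples of distinct columns of $B$.*

*Proof.* Take $\kappa=2k\rho/L$, and note that $L\le L_2(A)$. The proof of Lemma 1 applies the lower bound on $A$ only to differences $\mathbf x^S-\mathbf x^{S'}$. It therefore holds with $L$ in place of $L_{2k}(A)$ and with "$r$ members of $\mathcal H$" in place of "$k$ intervals."

Step 1 now produces $k|\mathcal H|=rm$ pairs $(q,S)$ with $q\in\pi(S)\subseteq[m']$. Each $q$ occurs in at most $r$ pairs, so $m'\ge m$. If $h$ indices occur in exactly $r$ pairs, then $rm\le h+(r-1)m'$, that is, $h\ge m-(r-1)(m'-m)$. These $h$ indices receive labels as in (12), and Step 3 applies to them unchanged. $\square$

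## V. Discussion

The table lists the parts of the proof in [1] and what takes their place in Sections II and III.

| In [1] | Here |
|---|---|
| Intersections of spans, Friedrichs angles, and alternating projections (Lemmas 5 and 6) | The largest coefficient of one vector |
| Comparison of intersection sizes and an iterated pigeonhole argument (Lemma 7) | If $m$ numbers are at most $k$ and sum to $mk$, each equals $k$ |
| The gap metric and its symmetry in equal dimensions | The angle between two vectors |
| A separate proof for $k=1$, and a reduction to it | One proof for all $k$ |

The shorter proof also shows what the stability constant depends on. With the smallest $\kappa$ in (6a),

$$C=\frac{2k^{3/2}\rho^2}{L_{2k}(A)\,\lambda},$$

which involves only column norms and restricted lower bounds. Taking the smaller of the two values in (6) gives a constant that never exceeds that of [1] and can be exponentially smaller in $k$ (Remark 3).

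We have not reduced the sample size. It is used only in Step 1, to find $k$ independent codes on each interval whose reconstructions share a support. Any other way of finding such codes can be combined with the rest of the proof.

## Appendix A: The Constant in Terms of Angles

The constant of [1] is defined through Friedrichs angles, so we need them in order to recover it. The argument below takes the place of the proof in Section II, and Section III is unaffected.

For subspaces $U,V$, the *Friedrichs angle* $\theta(U,V)\in(0,\pi/2]$ has cosine $\max\langle\mathbf u,\mathbf v\rangle$. The maximum is over $\mathbf u\in U$ and $\mathbf v\in V$ of norm at most one that are orthogonal to $U\cap V$. For $k$-subsets $S_1,\dots,S_k$ of $[m]$, let $p=p(S_1,\dots,S_k)$ be the maximum, over all orderings of these sets, of

$$\prod_{i=1}^{k-1}\sin\theta\left(V_{S_i},\,V_{S_{i+1}}\cap\dots\cap V_{S_k}\right).$$

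The empty product is $1$. Then $\phi_k(A)$ is the minimum of $1-\sqrt{1-p^2}$ over all choices of $S_1,\dots,S_k$. Since $1-\sqrt{1-p^2}\le p^2$, we always have $p\ge\sqrt{\phi_k(A)}$.

We use the following known inequality, which appears in Güntürk and Thao [10, Proposition 2.2] with essentially the proof below:

$$\sin\theta(U,V)\;d(\mathbf u,U\cap V)\le d(\mathbf u,U)+d(\mathbf u,V). \tag{13}$$

Subtracting from $\mathbf u$ its projection onto $U\cap V$ changes none of the distances, so we may take $\mathbf u$ to be a unit vector orthogonal to $U\cap V$. Write the right side as $\sin\alpha+\sin\beta$, where $\alpha,\beta\in[0,\pi/2]$ are the angles from $\mathbf u$ to $U$ and $V$. If $\alpha+\beta\ge\pi/2$, this sum is at least $1$. Otherwise the projections of $\mathbf u$ onto $U$ and $V$ are nonzero, are orthogonal to $U\cap V$, and make an angle of at most $\alpha+\beta$. Hence $\sin\theta(U,V)\le\sin(\alpha+\beta)\le\sin\alpha+\sin\beta$.

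*Proof of Lemma 1 for choice (b).* Let $|\mathbf u|_2=1$. Take any $k$ distinct intervals $S_1,\dots,S_k$ that $\mathbf u$ is near, ordered so as to attain $p$, and put $V=\bigcap_iV_{S_i}$. Applying (13) $k-1$ times, and using that sines are at most one, gives

$$p\,d(\mathbf u,V)\le\sum_{i=1}^k d(\mathbf u,V_{S_i})\le k\eta.$$

Thus $d(\mathbf u,V)\le\kappa\eta<1$, and so $V\ne\{\mathbf 0\}$. By (1), a vector of $V$ has only one $k$-sparse code, which must be supported in every $S_i$. The $S_i$ therefore share a point $j$. By (4) they make up $T_j$, and $V=\mathbb RA_j$. Hence $s(\mathbf u,A_j)\le\kappa\eta$.

If $\mathbf u$ were near a further interval, substituting it for $S_1$ would give an index $\ell\ne j$ with $s(\mathbf u,A_\ell)\le\kappa\eta$. Choose $a,b$ with $a^2+b^2=1$ such that $\mathbf v=aA_j+bA_\ell$ is orthogonal to $\mathbf u$. Then

$$L_2(A)\le|\mathbf v|_2=d(\mathbf v,\mathbb R\mathbf u)\le(|a|+|b|)\,\kappa\rho\eta\le\sqrt2\,\kappa\rho\eta,$$

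contrary to hypothesis. $\square$

**Remark 3.** Let $k$ be odd and $n=m=k+1$. Let $A$ be block diagonal, with each $2\times2$ block consisting of unit columns at an angle of $60^\circ$. Then $\rho=1$ and $L_{2k}(A)=1/\sqrt2$, so (6a) permits $\kappa=2\sqrt2\,k$.

Now take $S_i=[m]\setminus\{i\}$ for $i\le k$. The $V_{S_i}$ are hyperplanes, and each factor in the product defining $p$ is the distance from one unit normal to the span of the later ones. In any ordering, this distance is $\sqrt3/2$ if the other normal of the same block comes later, and $1$ otherwise. Hence $\phi_k(A)\le p^2=(3/4)^{(k-1)/2}$. The value $\kappa=k/\phi_k(A)$ that gives the constant of [1] is therefore at least $k(4/3)^{(k-1)/2}$.

## References

[1] C. J. Garfinkle and C. J. Hillar, "Sparse coding is well-posed for diverse enough samples," manuscript.

[2] C. J. Garfinkle and C. J. Hillar, "On the uniqueness and stability of dictionaries for sparse representation of noisy signals," *IEEE Trans. Signal Process.*, vol. 67, 2019. arXiv:1606.06997.

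[3] P. Georgiev, F. Theis, and A. Cichocki, "Sparse component analysis and blind source separation of underdetermined mixtures," *IEEE Trans. Neural Netw.*, vol. 16, no. 4, pp. 992–996, 2005.

[4] M. Aharon, M. Elad, and A. M. Bruckstein, "On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them," *Linear Algebra Appl.*, vol. 416, pp. 48–67, 2006.

[5] C. J. Hillar and F. T. Sommer, "When can dictionary learning uniquely recover sparse data from subsamples?" *IEEE Trans. Inf. Theory*, vol. 61, no. 11, pp. 6290–6297, 2015.

[6] C. Squires and P. Ravikumar, "A unifying framework for unsupervised concept extraction," arXiv:2604.24936, 2026.

[7] W. Nelson, T. Karaletsos, and F. Locatello, "Toward identifiable sparse autoencoders," arXiv:2605.31245, 2026.

[8] K. Peng, J. Kleinberg, and N. Garg, "A testable theory of atomic features," arXiv:2610.05794, 2026.

[9] F. Deutsch, *Best Approximation in Inner Product Spaces*. Springer, 2001.

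[10] C. S. Güntürk and N. T. Thao, "Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements," arXiv:1901.07516, 2019.
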